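# Pointwise Sharp Robustness Margins for Symbolic Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robustness margin bounds, at each state and input, the additive perturbation under which a given symbolic controller still enforces its specification. Ait Si, Girard and Saoud obtained such margins for safety, reachability, persistence and recurrence. Their margins are sharp for the fixed-point iteration that produced the controller, but not in general for the specification. We construct margins that are sharp for the specification itself, on the concrete system and at every point. We consider discrete-time Lipschitz systems on a bounded subset of $\mathbb R^n$ partitioned into boxes, with infinity-norm perturbations, finite-memory controllers and $\omega$-regular specifications. Given a valid margin $\gamma$ that is constant on cells and a precision $0<\delta\le\min\gamma$, we obtain a valid margin $m\ge\gamma-\delta$ with the following property: raising $m$ by $\delta$ at any single state-input pair where it is finite admits a violating trajectory. Hence $m$ is uniformly within $\delta$ of a maximal margin. The construction evaluates the dynamics at $O(\delta^{-2n-1})$ points. In fixed dimension it takes polynomially many real operations when the successor sets are polytopes with boundedly many vertices. We also prove that deterministic algorithms need $\Omega(\delta^{-n})$ evaluations and cannot always avoid a loss with respect to $\gamma$, and that maximizing the mean margin is NP-hard. Two examples show that the gain over the earlier margins is unbounded.

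## I. Introduction

Symbolic control replaces a continuous system by a finite model, solves a temporal logic game on that model, and applies the resulting controller through a quantizer [3], [4]. The guarantee covers the disturbances that were built into the model. A deployed controller also meets disturbances that nobody modeled, so it is useful to know how large these may be, and where.

Several lines of work address robustness. Known uncertainty bounds can be included in the abstraction [4], [5], and the degradation of a strategy under disturbances can be bounded by Lyapunov-like arguments [6]. For finite transition systems, the maximal sets of extra transitions that a controller tolerates are studied in [7], [8]. Resilience metrics measure a tolerable disturbance level for continuous-state systems [9], [10]. Robustly complete abstractions [11], [12] and perturbed reachability analysis [13], [14] distinguish two different uniform disturbance levels. Since they allow a small error at every step of a trajectory, they do not tell whether a state-dependent bound can be raised at one particular state.

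The closest work is that of Ait Si, Girard and Saoud. In [2] they compute the margin that leaves the symbolic model unchanged. In [1] they enlarge it to a margin $\gamma$ that leaves the iterates of the synthesis algorithm unchanged, for four classes of specifications. They also show that exceeding $\gamma$ alters the predecessor set of some iterate. This need not produce a violation, because the controller may remain correct for a different reason. We therefore ask: *can one compute a margin that cannot be raised at any state without a trajectory of the concrete system violating the specification?*

We answer positively, up to any prescribed precision, for Lipschitz systems whose cells are boxes. The construction rests on two observations. First, a sufficiently wide infinity-norm ball that meets a small box contains one of its vertices, so cycles of the continuous system can be moved onto a grid without enlarging the ball they enter through. Second, finitely many further points, chosen adaptively, can stand in for all the others. The argument also uses two classical ideas: closing pseudo-orbits into cycles, as in chain recurrence [15], and summarizing a path by its end states and an acceptance bit [16]. The contributions are the following.

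1. We characterize all valid margins for $\omega$-regular specifications on a bounded state set, and show that each lies below a maximal one (Theorem 2).
2. For Lipschitz systems with box cells, we turn a valid cellwise constant margin $\gamma$ into a margin $m\ge\gamma-\delta$ that is sharp to within $\delta$ at every point, for any $0<\delta\le\min\gamma$ (Theorem 3). This is the main result. If the reachable-set over-approximations are padded by $\delta$, it yields a margin at least $\delta/5$ above that of [1] (Corollary 1).
3. We prove three limits on what can be computed (Proposition 3).

Table I compares the guarantees.

**Table I. Guarantees of [1] and of Theorem 3.**

| | [1] | Theorem 3 |
|---|---|---|
| Specifications | four classes | all $\omega$-regular |
| Controllers | from the fixed-point algorithm | any with finite memory and a valid initial margin |
| Margin depends on | cell and input | state and input |
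| Exceeding it at one place | changes a predecessor set | by $\delta$, admits a concrete violation |
| Additional assumptions | none | Lipschitz dynamics, box cells |

Section II fixes the setting, and Section III gives general results on margins. Section IV contains the algorithm and the main theorem. Section V compares the margins with those of [1], Section VI gives the limits, and Section VII treats two examples. The proofs are in the Appendix.

## II. Preliminaries

**Notations.** We write $\|\cdot\|$ for the infinity norm, $\operatorname{dist}$ for the induced distance between points or sets, and $\mathcal B_r$ for the closed ball of radius $r$ about the origin. Closure and interior are $\operatorname{cl}$ and $\operatorname{Int}$. The indicator function of a point $z$ is $\mathbf 1_z$. A *box* is a product of $n$ bounded intervals of positive length, each with or without its endpoints. We use $\infty\pm t=\infty$ for real $t$.

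### A. Control systems and symbolic models

Consider the system
$$\Sigma:\qquad x_{k+1}=f(x_k,u_k,d_k),\qquad d_k\in D\neq\emptyset .$$
Its bounded state set $X\subseteq\mathbb R^n$ is partitioned into cells $q_1,\dots,q_N$. Let $q_0=\mathbb R^n\setminus X$ and $X_d=\{q_0,\dots,q_N\}$, and let $Q(x)$ be the cell containing $x$. Inputs range over a finite set $U_d$. Put $Y=X\times U_d$ and $F(x,v)=f(x,v,D)$.

A *perturbation map* is a bounded function $\varepsilon:Y\to\mathbb R_{\ge0}$. It defines the system
$$\Sigma_\varepsilon:\qquad x_{k+1}\in F(x_k,v_k)+\mathcal B_{\varepsilon(x_k,v_k)} .$$

The symbolic model of [1] uses bounded sets $\bar f(q,v)\supseteq f(q,v,D)$. For $q\ne q_0$, it has $q'\in\Delta_d(q,v)$ exactly when $\operatorname{cl}\bar f(q,v)$ meets $\operatorname{cl}q'$. It also has $\Delta_d(q_0,v)=X_d$. For $Z\subseteq X_d\times U_d$ with projection $\pi_X(Z)$ on $X_d$, let
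$$\operatorname{Pre}(Z)=\{(q,v):\Delta_d(q,v)\subseteq\pi_X(Z)\}.$$

The following assumption is in force from Section III-B on.

**Assumption 1.** The cells $q_1,\dots,q_N$ are boxes. For each $v\in U_d$, the set $F(x,v)$ is defined and bounded for $x\in\operatorname{cl}X$, and is $\lambda$-Lipschitz in $x$ for the Hausdorff distance.

### B. Controllers and specifications

We represent leaving $X$ by an absorbing point $\bot$. An *$\varepsilon$-trajectory* is an infinite sequence in $Y\cup\{\bot\}$ that follows $\Sigma_\varepsilon$ under arbitrary inputs, and equals $\bot$ from the first time the state is outside $X$.

The *letter* of a point is $\ell(x,v)=(Q(x),v)$, with $\ell(\bot)=\bot$. Let $\Lambda$ be the finite set of letters.

The controller, the initial cells and the specification are described together by a nondeterministic Büchi automaton $\mathcal A$ over $\Lambda$, with state set $\mathcal S$. It accepts the words that are consistent with the controller and violate the specification. If the controller runs out of inputs while one is still required, the word is accepted whatever follows. The standard product construction gives such an automaton for every finite-memory controller and every $\omega$-regular specification over the cells, including every LTL formula [17]. A perturbation map $\varepsilon$ is *tolerated* if $\mathcal A$ accepts the word of no $\varepsilon$-trajectory.

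For the controllers $\mathcal C_d$ of [1], with safe or target set $X_T$, define three sets of letters:

- $A=\{(q,v):v\in\mathcal C_d(q)\}$;
- $A_0=\{(q,v)\in A:q\notin X_T\}$;
- $K$, consisting of $\bot$ and the letters $(q,v)$ with $\mathcal C_d(q)=\emptyset$.

The violating words are as follows, and four automaton states suffice in each case.

| Specification | Violating words |
|---|---|
| Safety | $A^+K\Lambda^\omega$ |
| Reachability | $A_0^+K\Lambda^\omega\cup A_0^\omega$ |
| Persistence | $A^+K\Lambda^\omega\cup(A^*A_0)^\omega$ |
| Recurrence | $A^+K\Lambda^\omega\cup A^*A_0^\omega$ |

### C. Robustness margins

**Definition 1.** A *margin* is a map $m:Y\to(0,\infty]$ with $\inf m>0$. We set $m(\bot)=\infty$ and write $\varepsilon\prec m$ if $\inf_Y(m-\varepsilon)>0$. The margin $m$ is

- *valid* if every perturbation map $\varepsilon\prec m$ is tolerated;
- *maximal* if it is valid and no other valid margin $m'$ satisfies $m'\ge m$;
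- *$\delta$-sharp* if it is valid and $m+\delta\mathbf 1_z$ is not valid, for every $z\in Y$ with $m(z)<\infty$;
- *cellwise* if $m(z)$ depends only on $\ell(z)$.

A margin below a valid margin is valid. Hence every valid margin above a $\delta$-sharp margin $m$ is at most $m+\delta$.

For a set of cells $I$, let
$$\eta(q,v,I)=\sup\{r\ge0:\operatorname{cl}\bar f(q,v)+\mathcal B_r\subseteq\operatorname{Int}Q^{-1}(I)\},$$
where $Q^{-1}(I)$ is the union of the cells in $I$. For a list $L$ of subsets of $X_d\times U_d$, define
$$\gamma_L(q,v)=\eta\Big(q,v,\bigcap\{\pi_X(Z):Z\in L,\ (q,v)\in\operatorname{Pre}(Z)\}\Big),$$
with the empty intersection equal to $X_d$. This number is positive, because the compact set $\operatorname{cl}\bar f(q,v)$ misses the closure of every cell outside $\Delta_d(q,v)$. In our terms, the refinement theorems of [1] read as follows.

**Theorem 1** ([1, Theorems 4–7]). *Let $\mathcal C_d$ be the safety, reachability, persistence or recurrence controller given by the corresponding fixed-point algorithm. Let $L$ be its list of iterates, taking the outer iterates for persistence and all inner iterates for recurrence. Then the cellwise margin $\gamma_L$ is valid.*

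Every controller that is correct on the symbolic model has a valid cellwise margin. Indeed, perturbations below the margin $\eta(q,v,\Delta_d(q,v))$ of [2] create no new transition between cells.

## III. General results for robustness margins

### A. Characterization of valid margins

For $z=(x,v)$ and $z'=(x',v')$, define the perturbation needed for one step by
$$c(z,z')=\operatorname{dist}(x',F(x,v)),\qquad c(z,\bot)=\operatorname{dist}(q_0,F(x,v)),$$
together with $c(\bot,\bot)=0$ and $c(\bot,z')=\infty$. The *ball* of $z$ with radius $r\in(0,\infty]$ is
$$B(z,r)=\{z':c(z,z')<r\}.$$

Let $M$ be a map from a set $P$ of points to $(0,\infty]$. The graph $G(M)$ has nodes $P\times\mathcal S$. It has an edge $(z,s)\to(z',s')$ when $z'\in B(z,M(z))$ and $\mathcal A$ can move from $s$ to $s'$ on the letter $\ell(z)$.

An infinite path is *accepting* if its first automaton state is initial and it visits accepting states infinitely often. A *lasso* is an eventually periodic accepting path. A finite graph with an accepting path has a lasso.

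**Theorem 2.** *Let $X$ be bounded, with no continuity assumption on $f$. A margin $m$ is valid if and only if the graph $G(m)$ on $Y\cup\{\bot\}$ has no lasso. Every valid margin, and in particular $\gamma_L$, lies below a maximal margin.*

The second assertion is not constructive. A lasso may be arbitrarily long, and the graph has a continuum of nodes.

### B. Reduction to a grid

Let $\bar Y$ consist of $\bot$ and the triples $(x,q,v)$ with $q\ne q_0$ and $x\in\operatorname{cl}q$. Such a triple has the letter $(q,v)$. We identify $(x,v)\in Y$ with $(x,Q(x),v)$, and extend $c$, $B$, $G$ and cellwise margins to $\bar Y$ by the same formulas.

For points $y,z\neq\bot$ with the same letter, $\|y-z\|$ denotes the distance between their states. By Assumption 1 and the triangle inequality, for any point $w$,
$$c(y,w)\le c(z,w)+\lambda\|y-z\|,\qquad c(w,y)\le c(w,z)+\|y-z\|. \tag{1}$$

Fix $\rho>0$. For each letter $(q,v)$, cut $\operatorname{cl}q$ by a rectangular grid into closed boxes with sides at most $\rho$. These boxes, viewed as subsets of $\bar Y$, are the *tiles*. We also count $\{\bot\}$ as a tile, with vertex $\bot$.

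Let $T$ be the number of tiles and $V\subseteq\bar Y$ the set of their vertices, so $|V|\le2^nT$. For $z\in\bar Y$, let $e(z)$ be the first tile containing $z$ in a fixed order, and let $g(z)$ be the lowest vertex of $e(z)$. Interior points of a tile belong to $Y$ and to no other tile.

**Lemma 1.** *Under Assumption 1 the following hold.*

*(i) If $r>\rho/2$ and $z'\in B(z,r)$, then $B(z,r)$ contains a vertex of $e(z')$.*

*(ii) If $\gamma$ is a valid cellwise margin, then $G(\gamma|_V)$ has no lasso.*

Part (i) does not enlarge the radius. This is why errors will not accumulate along long trajectories.

## IV. Computation of sharp margins

Fix a valid cellwise margin $\gamma$ and a real number $\delta$ with $0<\delta\le\min\gamma$. Put
$$\kappa=\delta/5,\qquad \rho=\kappa/(\lambda+1),\qquad R=\operatorname{diam}\big(X\cup f(\operatorname{cl}X,U_d,D)\big).$$
Thus $\kappa=\rho+\lambda\rho$, and every finite value of $c$ is at most $R$.

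### A. Anchors and ceilings

The algorithm evaluates $F$ on a growing finite set of points and assigns a radius to each.

**Definition 2.** An *anchor set* is a finite set $P$ with $V\subseteq P\subseteq V\cup Y$, together with a map $M:P\to(\rho,\infty]$, such that:

- (A1) $G(M)$ has no lasso;
- (A2) $M(g)\ge\gamma(g)-\rho$ for all $g\in V$;
- (A3) $M(a)\ne c(a,g)$ for all $a\in P\setminus\{\bot\}$ and $g\in V$.

Two points have the same *type*, written $z\sim z'$, if $e(z)=e(z')$ and they belong to the same balls $B(a,M(a))$, $a\in P$.

We next estimate the radius that a further point $z\in Y$ could receive, without evaluating $F$ at $z$. For $r\in[0,\infty]$, the *probe graph* $G_z(r)$ is obtained from $G(M)$ by adding a new point $*$ with letter $\ell(z)$. Its edges are defined as before, with these conventions:

- the ball of an anchor contains $*$ exactly when it contains $z$;
- the ball of $*$ contains the anchor $a$ exactly when $c(g(z),a)<r$;
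- the ball of $*$ contains $*$ exactly when $c(g(z),g(z))<r$.

The *ceiling* $\theta(z)$ is the largest $r$ for which $G_z(r)$ has no lasso. It exists because $G_z(0)$ has no lasso by (A1), and the edges are given by finitely many strict inequalities. It is either infinite or at most $R$, and it depends only on the type of $z$.

Write $M[z\mapsto h]$ for the map that gives $z$ the radius $h$, or $\max\{h,M(z)\}$ if $z\in P$, and otherwise agrees with $M$.

**Lemma 2.** *For every anchor set and every $z\in Y$:*

*(i) $\theta(z)\ge\gamma(z)-\kappa$;*

*(ii) if $0<h\le\theta(z)-\kappa$, then $G(M[z\mapsto h])$ has no lasso;*

*(iii) if $h>\theta(z)+\kappa$, then $G(M[z\mapsto h])$ has a lasso.*

Each point can therefore be raised almost to its ceiling. Raising all points at once may create a lasso through several of them. The algorithm adds anchors until this can no longer happen.

### B. The algorithm

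A *route* is a tuple $\sigma=(e,s,s',b)$, where $e$ is a tile, $s,s'\in\mathcal S$ and $b\in\{0,1\}$. It *leads to* $z\in\bar Y$ if there is a sequence $(y_0,s_0),\dots,(y_k,s_k)$, with $k\ge0$, such that:

- $e(y_0)=e$, $s_0=s$, $y_k=z$ and $s_k=s'$;
- for $i<k$, the point $y_i$ is an anchor, $y_{i+1}\in B(y_i,M(y_i))$, and $\mathcal A$ can move from $s_i$ to $s_{i+1}$ on $\ell(y_i)$;
- if $b=1$, some $s_i$ is accepting.

Whether $\sigma$ leads to $z$ depends only on the type of $z$. For a tile $e'$, let
$$H(\sigma,e')=\max\{M(a):a\in P,\ e(a)=e',\ \sigma\text{ leads to }a\},$$
with $\max\emptyset=0$. A point $z\in Y$ is *deficient* if some route $\sigma$ leading to $z$ satisfies
$$H(\sigma,e(z))<\theta(z)-\kappa-2\rho. \tag{2}$$

**Algorithm 1: Computation of a $\delta$-sharp margin**

1. Set $P:=V$. For each $g\in V$, choose $M(g)\in(\gamma(g)-\rho,\gamma(g)]$ satisfying (A3). Take $M(g)=\infty$ if $\gamma(g)=\infty$.
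2. While there is a deficient point $z$, add it to $P$ and choose $M(z)\in(\theta(z)-\kappa-\rho,\ \theta(z)-\kappa]$ satisfying (A3). Take $M(z)=\infty$ if $\theta(z)=\infty$. The ceiling is evaluated before the update.
3. Return the map on $Y$ given by
$$m(z)=\max\Big\{\theta(z)-3\kappa,\ \max_{a\in P,\ a\sim z}\big(M(a)-\lambda\|z-a\|\big)\Big\}, \tag{3}$$
where the inner maximum is omitted if no anchor has the type of $z$.

Condition (A3) excludes only finitely many values, so these choices are possible.

**Lemma 3.** *Throughout Algorithm 1, $(P,M)$ is an anchor set. The loop stops after at most $2|\mathcal S|^2T^2(R/\rho+2)$ iterations.*

At termination, the anchors reproduce every path of the continuous graph, including its exact last point.

**Lemma 4.** *Let $m$ be given by (3), and suppose that $G(m)$ has a path from $(y,s)$ to $(z,s')$. Let $b=1$ if the path contains an accepting state, and $b=0$ otherwise. Then the route $(e(y),s,s',b)$ leads to $z$.*

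We can now state the main result.

**Theorem 3.** *Let Assumption 1 hold, let $\mathcal A$ be any Büchi automaton of violations, let $\gamma$ be a valid cellwise margin, and let $0<\delta\le\min\gamma$. The output $m$ of Algorithm 1 has the following properties.*

*(i) It is a valid margin, and $m\ge\gamma-4\delta/5$.*

*(ii) It is $\delta$-sharp. More precisely, for every $z\in Y$ with $m(z)<\infty$, there is a perturbation map $\varepsilon$ with $\varepsilon(z)<m(z)+\delta$ and $\varepsilon<m$ at every other point, under which the concrete system has an eventually periodic violating trajectory.*

*(iii) There is a maximal margin $m^*$ with $m\le m^*\le m+\delta$.*

*(iv) The algorithm evaluates $F$ at no more than $2^nT+2|\mathcal S|^2T^2(R/\rho+2)$ points. For a fixed system, partition and automaton, this is $O(\delta^{-2n-1})$.*

*(v) Suppose that each $F(x,v)$ is given as a polytope with at most $\nu$ vertices, with $n$ and $\nu$ fixed. Then the algorithm, and each later evaluation of $m$, takes a number of real arithmetic operations and comparisons polynomial in $T$, $|\mathcal S|$ and $R/\rho$.*

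**Remark 1.** The controller, its partition and its domain are never changed. The condition $\delta\le\min\gamma$ affects only the cost, since a smaller $\delta$ gives a stronger conclusion. Part (v) covers, for example, systems $x^+=f_0(x,v)+Ed$ with $d$ in a fixed polytope. Like $\gamma_L$, the margin $m$ is in general discontinuous.

## V. Comparison of robustness margins

Starting from Theorem 1 gives the following improvement for the four classes of [1].

**Corollary 1.** *Let Assumption 1 hold, and let $\mathcal C_d$ and $L$ be as in Theorem 1.*

*(i) For $0<\delta\le\min\gamma_L$, Algorithm 1 gives a $\delta$-sharp margin $m\ge\gamma_L-4\delta/5$. If $\varepsilon\prec\gamma_L$, then $\varepsilon\prec m$ whenever also $\delta\le\inf(\gamma_L-\varepsilon)$.*

*(ii) If $\delta>0$ and $f(q,v,D)+\mathcal B_\delta\subseteq\bar f(q,v)$ for all $q\neq q_0$ and all $v$, then Algorithm 1, started from $\gamma_L+\delta$, gives a $\delta$-sharp margin $m\ge\gamma_L+\delta/5$.*

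The next result identifies a source of conservatism in $\gamma_L$. Along the boundary of a predecessor set, $\gamma_L$ is at most the error of the abstraction, however robust the controller is.

**Proposition 1.** *Let Assumption 1 hold. Suppose that $\bar f(q,v)\subseteq F(x,v)+\mathcal B_\omega$ for all $q\ne q_0$, all $x\in\operatorname{cl}q$ and all $v$. Let $q,q'\ne q_0$ have intersecting closures. If some $Z\in L$ satisfies $(q,v)\in\operatorname{Pre}(Z)$ and $(q',v)\notin\operatorname{Pre}(Z)$, then $\gamma_L(q,v)\le\omega$.*

A different initial margin combines pointwise sharpness with a nearly optimal worst-case value. That the uniform level alone can be approximated is in line with [11].

**Proposition 2.** *Let Assumption 1 hold, let $\varepsilon^*<\infty$ be the largest valid constant margin, and let $0<\delta\le\varepsilon^*$. Within the bounds of Theorem 3(iv)–(v), and without knowing $\varepsilon^*$, one can compute a $\delta$-sharp margin $m\ge\varepsilon^*-\delta$.*

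## VI. Limits of computation

In parts (i) and (ii) below, an algorithm is deterministic. It receives the symbolic model with its sets $\bar f$, the controller, the specification, $\lambda$ and $\delta$. It learns anything further about the dynamics only by evaluating $F$.

**Proposition 3.**

*(i) For $0<\delta\le2$, no algorithm making finitely many evaluations always returns a $\delta$-sharp margin $m\ge\gamma_L$. This holds already for reachability with $n=1$ and $\lambda=3$.*

*(ii) For $0<\delta\le1$, an algorithm that always returns a $\delta$-sharp margin needs at least $\lfloor4/\delta\rfloor^n$ evaluations in the worst case. This holds already for safety on $[-4,4]^n$ with $\lambda=1$.*

*(iii) Consider the scalar system $x^+=u+d$, $d\in[0,1]$. The input consists of a partitioned finite union of intervals and a deterministic reachability controller that is correct on the symbolic model. It is NP-hard to approximate, within any constant factor, the supremum over measurable valid margins of their mean over the non-target states, each taken with its control input. Moreover, a greatest valid margin need not exist.*

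So some loss with respect to $\gamma_L$ is unavoidable in Theorem 3(i), and the exponent in Theorem 3(iv) is within a factor $2+1/n$ of the best possible. Part (iii) explains why we seek a maximal margin rather than one of largest mean.

## VII. Examples

Both examples are solved analytically. Each has a single input, which we omit, and a reachability specification. The cells are intervals $[ih,(i+1)h)$ with $h=1/k$ for an integer $k\ge2$, and the sets $\bar f$ are exact. Margins are compared outside the target.

In both cases a greatest valid margin $m^*$ exists. Every $\delta$-sharp margin then exceeds $m^*-\delta$.

### A. Integrator

Let $x^+=x-1$ on $X=[-3,J)$, with $J$ a positive integer and target $[-3,0)$.

Since transitions are defined through closures, the $j$-th iterate projects to $X\cap[-3,t_j)$, where $t_j=(j-1)(1-h)$. On a cell $[ih,(i+1)h)\subseteq[t_j,t_{j+1})$,
$$\gamma_L=t_j+1-(i+1)h .$$
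Thus $\gamma_L$ decreases from $1-h$ to $h$ across every complete layer.

With radius $1$, the ball of $x$ is $(x-2,x)$. There is then no cycle and no exit before the target, while any larger radius lets $x$ return to itself. Theorem 2 gives $m^*=1$. The largest uniform bound certified by [1] is therefore $h$, which vanishes under refinement, whereas Algorithm 1 certifies $1-\delta$.

### B. Deadbeat control

Let $x^+=0$ on $X=[-1,1)$, with target $[-h,h)$. Every non-target cell enters the target in one step, so $\gamma_L=h$ on all of them.

With radius $|x|$, the ball of $x$ contains only points of smaller modulus, and a larger radius creates a self-loop. Hence $m^*(x)=|x|$. Algorithm 1 improves the margin at $x$ by a factor of at least $(|x|-\delta)/h$. For $\delta\le h$, this factor is unbounded as $h\to0$ at every fixed $x\ne0$.

## VIII. Conclusion

For Lipschitz systems with box cells and $\omega$-regular specifications, we computed robustness margins that are maximal to within a prescribed precision at every state and input. Their sharpness is witnessed by trajectories of the concrete system. Every perturbation certified in [1] is covered once the precision is fine enough.

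The guarantees are theoretical. We have not implemented the algorithm, and the degree of its polynomial running time grows with the dimension. Closing the gap between $\delta^{-n}$ and $\delta^{-2n-1}$ evaluations remains open, as does an extension to norms for which Lemma 1(i) fails.

## Appendix

### A. Proof of Theorem 2

Suppose that $G(m)$ has a lasso. It uses finitely many points and edges. At each of its points $z\in Y$, choose a real number $\varepsilon(z)<m(z)$ that exceeds $c(z,z')$ for every lasso edge from $z$ to a point $z'$. Set $\varepsilon=0$ elsewhere. Then $\varepsilon\prec m$, since $\inf m>0$. The points of the lasso form an $\varepsilon$-trajectory whose word is accepted, so $m$ is not valid.

Conversely, let $\varepsilon+t\le m$ with $t>0$, and let $(z_k)$ be an $\varepsilon$-trajectory with an accepting run $(s_k)$. Whenever $z_k\in Y$, we have $c(z_k,z_{k+1})\le\varepsilon(z_k)$. Hence $(z_k,s_k)$ is an accepting path of $G(m)$.

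Infinitely many indices share the same accepting state and the same letter. If that letter is $\bot$, two such indices give a lasso. Otherwise, since $X$ is bounded, two of them, $i<j$, satisfy $\|z_i-z_j\|<t$. Then
$$c(z_{j-1},z_i)<\varepsilon(z_{j-1})+t\le m(z_{j-1}).$$
The edge from $(z_{j-1},s_{j-1})$ to $(z_i,s_i)$ closes a lasso.

Finally, take a nonempty chain of valid margins and its pointwise supremum. A lasso for the supremum is specified by finitely many strict inequalities, all of which would hold for one member of the chain. So the supremum is valid. Zorn's lemma gives a maximal margin above any valid one. ∎

### B. Proof of Lemma 1

(i) The case $z'=\bot$ is immediate. Otherwise $z=(x,q,v)$, and some $p\in F(x,v)$ is at distance less than $r$ from the state of $z'$. Let $[\alpha_i,\beta_i]$ be the $i$-th side of $e(z')$.

The interval $(p_i-r,p_i+r)$ meets this side and has length greater than $\rho$. It cannot be contained in $(\alpha_i,\beta_i)$, so it contains $\alpha_i$ or $\beta_i$. Choosing such an endpoint in every coordinate gives a vertex at distance less than $r$ from $p$.

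(ii) Suppose there is a lasso. Each of its points other than $\bot$ is a limit of points of $Y$ with the same letter. By (1), its finitely many strict inequalities survive replacement by sufficiently close such points. Since $\gamma$ is cellwise, this gives a lasso of $G(\gamma)$ on $Y\cup\{\bot\}$, contrary to Theorem 2. ∎

### C. Proof of Lemma 2

Write $g=g(z)$, so $\|z-g\|\le\rho$.

(i) Let $r=\gamma(z)-\kappa$, and suppose that $G_z(r)$ has an accepting path. By (A2), every vertex $g'$ of $e(z)$ has $M(g')\ge r+\lambda\rho$. Thus (1) gives
$$B(g,r)\subseteq B(g',M(g')). \tag{4}$$

Replace each occurrence of $*$ by a vertex of $e(z)$, as follows. If it directly follows an anchor $a$, then $z\in B(a,M(a))$, and Lemma 1(i) supplies a vertex in that ball. In every other case use $g$.

Edges from an anchor to $*$ are preserved by construction. Edges from $*$ to an anchor are preserved by (4). An edge from $*$ to $*$ requires $g\in B(g,r)$, and its second endpoint is replaced by $g$, so (4) preserves it too. Letters are unchanged. We obtain an accepting path in the finite graph $G(M)$, contradicting (A1).

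For (ii) and (iii), note that (1) gives, for every anchor $a$,
$$|c(z,a)-c(g,a)|\le\kappa,\qquad |c(z,z)-c(g,g)|\le\kappa. \tag{5}$$

(ii) If $z\in P$ and $h\le M(z)$, nothing changes. Otherwise, replace $z$ by $*$ in a lasso of $G(M[z\mapsto h])$. Edges from other anchors into $z$ are preserved by the definition of the probe graph. Edges leaving $z$ are preserved by (5), because $h+\kappa\le\theta(z)$. This would give a lasso of $G_z(\theta(z))$, which has none.

(iii) Since $h-\kappa>\theta(z)$, the graph $G_z(h-\kappa)$ has a lasso. Replace $*$ by $z$. By (5), the result is a lasso of $G(M[z\mapsto h])$. ∎

### D. Proof of Lemma 3

After step 1, we have $M\le\gamma$ on $V$, so (A1) follows from Lemma 1(ii). Conditions (A2) and (A3) hold by construction. The radii are at least $5\kappa-\rho>\rho$.

Consider an iteration at $z$, with a route $\sigma$ satisfying (2), and let $h$ be the new radius. If $z$ was already an anchor, then $M(z)\le H(\sigma,e(z))<h$. Radii therefore never decrease, and (A2) persists. Lemma 2(ii) preserves (A1), and (A3) holds by the choice of $h$. By Lemma 2(i), $\theta(z)\ge4\kappa$, so $h\geq2\kappa>\rho$.

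Since $P$ and $M$ only grow, a route that leads to a point continues to do so. Hence no entry of $H$ ever decreases. After the iteration, $H(\sigma,e(z))\ge h$.

If $\theta(z)=\infty$, this entry changes from a finite value to $\infty$, which happens at most once. Otherwise it was below $R$ and increases by more than $\rho$, which happens at most $R/\rho+1$ times. The table $H$ has $2|\mathcal S|^2T^2$ entries, and the bound follows. ∎

### E. Proof of Lemma 4

Call $z\in Y$ *light* if $m(z)=\theta(z)-3\kappa$. Call all other points of $Y\cup\{\bot\}$ *heavy*. By (3) and (1), every heavy point $z$ has an anchor $\hat z$ with
$$\hat z\sim z,\qquad B(z,m(z))\subseteq B(\hat z,M(\hat z)). \tag{6}$$
For $z=\bot$, take $\hat z=\bot$.

We first prove the following claim: if a route $\sigma$ leads to $z\in Y\cup\{\bot\}$, then it also leads to an anchor $a$ with $e(a)=e(z)$ and $B(z,m(z))\subseteq B(a,M(a))$.

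For heavy $z$, take $a=\hat z$, since routes depend only on types. For light $z$, use that $z$ is not deficient:
$$H(\sigma,e(z))\ge\theta(z)-\kappa-2\rho>0 .$$
Let $a$ attain this maximum. Then $\|a-z\|\le\rho$ and
$$M(a)\ge\theta(z)-\kappa-2\rho\ge m(z)+\lambda\rho,$$
where the last inequality uses $2\rho+\lambda\rho\le2\kappa$. The inclusion follows from (1), proving the claim.

Now use induction on the length of the path. For length zero, the sequence $(y,s)$ suffices. Otherwise let $(z^-,s^-)$ be the penultimate node. The route associated with the path up to that node leads to $z^-$. By the claim, it leads to an anchor with the letter of $z^-$ whose ball contains $z$.

Append $(z,s')$ to the sequence for that anchor. If the original path contains an accepting state, then either its prefix does or $s'$ is accepting. In both cases the extended sequence contains one. ∎

### F. Proof of Theorem 3

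Throughout, $(P,M)$ is the final anchor set.

**(i)** By Lemma 2(i), $m\ge\theta-3\kappa\ge\gamma-4\kappa\ge\kappa$. So $m$ is a margin and satisfies the stated bound.

Suppose that $G(m)$ has a lasso $(z_k,s_k)_{k\ge0}$. If $z_k$ and $z_{k+1}$ are both heavy, then (6) gives $z_{k+1}\in B(\hat z_k,M(\hat z_k))$. Since $\hat z_{k+1}\sim z_{k+1}$, that ball also contains $\hat z_{k+1}$. Therefore:
$$\text{replacing each point by its anchor maps a path of heavy points to a path of }G(M). \tag{7}$$
By (A1), the lasso must contain a light point.

Choose a light point $z=z_i$ in the periodic part if there is one. Otherwise choose the last light point. We construct an accepting path of the finite graph $G_z(\theta(z))$, contradicting the definition of $\theta(z)$.

Apply Lemma 4 to the prefix ending at $(z_i,s_i)$, and replace the last point of the resulting sequence by $*$. This gives a path in the probe graph from a node with the initial state $s_0$ to $(*,s_i)$.

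Next, $c(z,z_{i+1})<\theta(z)-3\kappa$. By (1), for every point $y$ of the closed tile $e(z_{i+1})$,
$$c(g(z),y)\le c(z,z_{i+1})+\kappa<\theta(z). \tag{8}$$
Hence $(*,s_i)$ has an edge to $(a,s_{i+1})$ for every anchor $a$ in that tile.

*Case 1: $z_i$ is the last light point.* Take the edge to $(\hat z_{i+1},s_{i+1})$ and continue by (7). The automaton states are those of the lasso, so the path is accepting.

*Case 2: $z_i$ is in the periodic part.* Follow the cycle from $(z_{i+1},s_{i+1})$ back to $(z_i,s_i)$. This path contains every node of the cycle, and so contains an accepting state. By Lemma 4, the route $(e(z_{i+1}),s_{i+1},s_i,1)$ leads to $z$.

If the corresponding sequence has positive length, its first point is an anchor in $e(z_{i+1})$. Replace its last point by $*$. Together with the edge from (8), it forms a cycle through $(*,s_i)$ containing an accepting state.

If the sequence has length zero, then $e(z)=e(z_{i+1})$ and $s_{i+1}=s_i$ is accepting. Taking $y=g(z)$ in (8) gives a self-loop at $(*,s_i)$.

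Either way the probe graph has an accepting path. This contradiction shows that $G(m)$ has no lasso, and $m$ is valid by Theorem 2.

**(ii)** Let $m(z)<\infty$ and put $h=m(z)+\delta$. Then $\theta(z)$ is finite and $h\ge\theta(z)+2\kappa$. By Lemma 2(iii), $G(M[z\mapsto h])$ has a lasso. We transfer it to $G(m+\delta\mathbf 1_z)$.

For every anchor $a\in Y$, formula (3) gives $m(a)\ge M(a)$. So the radii of $m+\delta\mathbf 1_z$ are large enough at $z$ and at all anchors in $Y\cup\{\bot\}$.

Any other point of the lasso is a vertex $g\in V$ lying on a face that its cell does not contain. Choose $g'$ in the interior of $e(g)$ and close to $g$. Then $g'\in Y$ and $e(g')=e(g)$. By (A3) and (1), if $g'$ is close enough, it lies in the same anchor balls as $g$. Thus $g'\sim g$, and (3) gives
$$m(g')\ge M(g)-\lambda\|g'-g\|.$$

The lasso is specified by finitely many strict inequalities. By (1) and this estimate, they persist when each such $g$ is replaced by a sufficiently close $g'$. Hence $G(m+\delta\mathbf 1_z)$ has a lasso on $Y\cup\{\bot\}$. The first paragraph of the proof of Theorem 2 supplies the required perturbation map and trajectory.

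**(iii)** Theorem 2 gives a maximal margin $m^*\ge m$, and (ii) gives $m^*\le m+\delta$.

**(iv)** Types, routes and ceilings involve $F$ only at anchors. The count follows from Lemma 3 and $|V|\le2^nT$. For fixed data, the grids can be chosen with $T=O(\rho^{-n})$.

**(v)** For an anchor $a\neq\bot$ with finite radius, the states in its ball are those in the interior of the polytope $F(a)+\mathcal B_{M(a)}$. This polytope has boundedly many facets. A ball of infinite radius contains all points.

Consider the arrangement of these facet hyperplanes and the grid hyperplanes. For each input, both membership in $Y$ and the type are constant on each face of the arrangement, of any dimension. In fixed dimension, a hyperplane arrangement has polynomially many faces and can be constructed with polynomially many real operations [18]. A point in each bounded face is obtained by averaging its vertices. It suffices to test these points for deficiency.

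Each value $c(a,y)$ with $y\ne\bot$ is given by a linear program of bounded size. The value $c(a,\bot)$ is the minimum of polynomially many such programs, one for each face of the grid arrangement contained in $q_0$.

Given these values, routes and the table $H$ are computed by graph search. A ceiling is computed by testing for a lasso at the at most $|P|+1$ relevant values of $r$. A radius satisfying (A3) is found among any $|V|+1$ distinct candidates. Lemma 3 bounds the number of iterations, and the same operations evaluate (3). ∎

### G. Proof of Corollary 1

Part (i) follows from Theorems 1 and 3. For its last assertion, $m-\varepsilon\ge\gamma_L-\varepsilon-4\delta/5\ge\delta/5$.

For (ii), let $\Sigma'$ have the successor sets $F(x,v)+\mathcal B_\delta$. By hypothesis, the given symbolic model is also a symbolic model of $\Sigma'$. Theorem 1 shows that $\gamma_L$ is valid for $\Sigma'$.

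If $\varepsilon\prec\gamma_L+\delta$, then $\varepsilon'=\max\{\varepsilon-\delta,0\}$ satisfies $\varepsilon'\prec\gamma_L$. Every $\varepsilon$-trajectory of $\Sigma$ is an $\varepsilon'$-trajectory of $\Sigma'$. So $\gamma_L+\delta$ is valid for $\Sigma$, and Theorem 3 applies to it. ∎

### H. Proof of Proposition 1

Since $(q',v)\notin\operatorname{Pre}(Z)$, some $p\in\operatorname{cl}\bar f(q',v)$ belongs to the closure of a cell outside $\pi_X(Z)$. In particular, $p\notin\operatorname{Int}Q^{-1}(\pi_X(Z))$.

Choose $x\in\operatorname{cl}q\cap\operatorname{cl}q'$. The hypothesis gives $\operatorname{dist}(p,F(x,v))\le\omega$, and continuity gives $F(x,v)\subseteq\operatorname{cl}\bar f(q,v)$. Therefore $\eta(q,v,\pi_X(Z))\le\omega$. The intersection defining $\gamma_L(q,v)$ is contained in $\pi_X(Z)$, so $\gamma_L(q,v)\le\omega$. ∎

### I. Proof of Proposition 2

Let $r$ be the largest constant radius on $V$ whose graph has no lasso. It is computed from the values of $c$ on $V\times V$. Lemma 1(ii) gives $r\ge\varepsilon^*$. Put $r'=r-\lambda\rho$, so that $r'\ge\delta-\lambda\rho>\rho/2$.

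Suppose that $G(r')$ has a lasso $(z_k,s_k)$ on $Y\cup\{\bot\}$. Let $g_0=g(z_0)$. By Lemma 1(i), choose a vertex $g_{k+1}$ of $e(z_{k+1})$ in $B(z_k,r')$. By (1), this ball is contained in $B(g_k,r)$. Thus $(g_k,s_k)$ is an accepting path in the finite graph on $V$, a contradiction.

Hence $r'$ is valid, and so is $\gamma=\max\{\delta,r'\}$. Theorem 3 gives $m\ge\varepsilon^*-\lambda\rho-4\kappa\ge\varepsilon^*-\delta$. ∎

### J. Proof of Proposition 3

**(i)** Take $X=[0,20)$ with cells $[i,i+1)$, one input and no disturbance. The target consists of all cells except $q_A=[10,11)$ and $q_B=[4,5)$. Let $f_0$ equal $13$ on $[0,5]$, equal $2$ on $[10,20]$, and be affine on $[5,10]$. Take $\bar f(q_A)=[2,4]$, and use exact images for the other cells.

The reachability iteration adds $q_B$ and then $q_A$ to the target. It gives $\gamma_L=2$ on both cells.

Run the algorithm on $f_0$, and let $m$ be its output. Since the cost of leaving $X$ from $q_A$ is $2$, validity and $m\ge\gamma_L$ force $m=2$ there. The balls of points in $q_A$ then contain only target states.

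It follows that replacing $m$ by $7$ on $q_B$ leaves it valid. The new balls have state set $(6,20)$, and they create neither an exit nor a cycle outside the target. Sharpness therefore gives $m(4)>7-\delta\ge5$.

Choose $y\in(10,11)$ and $t>0$ such that $[y-t,y+t]\subseteq(10,11)$ contains no evaluated point. Put
$$f_1(x)=f_0(x)+\max\{0,t-|x-y|\}.$$
This map is $3$-Lipschitz, admits the same sets $\bar f$, and gives the same answers to all evaluations. The algorithm therefore returns the same $m$. For $f_1$, however,
$$c(y,4)=2-t<m(y),\qquad c(4,y)<3<m(4).$$
This cycle avoids the target, so $m$ is not valid for $f_1$.

**(ii)** Let $X=[-4,4]^n$ be a single safe cell with one input. Take $\bar f=[0,1]\times\{0\}^{n-1}$ and $f(x)=(\phi(x),0,\dots,0)$, where $\phi:X\to[0,1]$ is $1$-Lipschitz. The greatest valid margin is $4-\phi$. For $\phi=0$, the algorithm must return $m>4-\delta$ everywhere.

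The set $X$ contains $\lfloor4/\delta\rfloor^n$ disjoint open cubes of radius $\delta$. If fewer evaluations are made, one cube, with center $y$, contains none. The function $\phi(x)=\max\{0,\delta-\|x-y\|\}$ gives the same answers. For this system $c(y,\bot)=4-\delta<m(y)$, so $m$ is not valid.

**(iii)** Take a graph on $\{1,\dots,k\}$ with independence number $\alpha$, and put $W=3k$. Choose integers $a_i,b_i$ such that the $2k$ intervals
$$a_i+[-W,W+1),\qquad b_i+[-1,2)$$
are separated by gaps of length at least $1$. Let $X$ be their union. The non-target cells are
$$C_i=b_i+[0,1),\qquad C_{ij}=a_i+2+\Big[\frac{j-1}{k},\frac jk\Big),$$
with one cell $C_{ij}$ for each ordered pair of adjacent vertices. The remaining intervals are target cells.

The controller applies $a_i$ on $C_i$ and $b_j$ on $C_{ij}$. With exact sets $\bar f$, it reaches the target within two steps on the symbolic model.

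The cost of leaving $X$ shows that a valid margin is at most $W$ on each $C_i$ and at most $1$ on each $C_{ij}$. Let $I$ be the set of indices $i$ for which the margin exceeds $2$ at some $x_i\in C_i$. If $i,j\in I$ were adjacent, there would be a cycle from $x_i$ through $C_{ij}$ to $x_j$, and back through $C_{ji}$. So $I$ is independent. The cells $C_{ij}$ have total length at most $k$, and the integral of the margin is thus at most
$$W\alpha+2k+k\le2W\alpha .$$

Conversely, let $I$ be any independent set. Give the radius $W$ to $C_i$ for $i\in I$, and the radius $1$ to all other non-target cells. No ball of a non-target point leaves $X$. The ball of $C_j$ for $j\notin I$ contains only target states, so there is no cycle outside the target. This margin is valid, and for $|I|=\alpha$ its integral is at least $W\alpha$.

The supremum of the integrals therefore lies between $W\alpha$ and $2W\alpha$. The total length of the non-target cells is known, so a constant-factor approximation of the optimal mean gives a constant-factor approximation of $\alpha$. The latter problem is NP-hard [19].

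Finally, for a graph consisting of one edge, the margins obtained from $I=\{1\}$ and $I=\{2\}$ are valid, but their pointwise maximum is not. Hence no greatest valid margin exists in that case. ∎
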